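# Near-Optimal Control of the Robust Multi-armed Bandit Problem and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the discounted multi-armed bandit problem with nonnegative rewards in which an adversary draws each transition law from an ambiguity set. Caro and Das Gupta proved that a project-by-project retirement policy is optimal, which leaves open which arm to pull. We show that the accuracy with which this can be decided efficiently is governed by the ratio of the project duration $L$ to the horizon $H=1/(1-\delta)$. When $L/H$ is small, a policy built from single-arm stopping problems earns a fraction $1-\varepsilon$ of the optimum, for any number of heterogeneous arms and any ambiguity sets. The robust Gittins index policy can lose more than 5% in the same regime. Conversely, under any fixed positive bound on $L/H$, every efficiently computable policy loses a constant fraction of the optimum on some instances, unless NP has randomized quasi-polynomial algorithms.

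**Keywords:** multi-armed bandit; robust Markov decision processes; Lagrangian relaxation; asymptotic optimality; hardness of approximation; project selection.

## 1. Introduction

The classical multi-armed bandit problem has exponentially many states, yet the Gittins index solves it one arm at a time. In the robust multi-armed bandit (RMAB) problem an adversary, called nature, chooses the transition law of the arm being pulled after seeing all the arms, and this decomposition fails. Caro and Das Gupta [5] showed that the robust Gittins index still determines when an arm should be retired, but that pulling the arm of highest index is suboptimal. They found numerically that this robust index (RI) policy and a Lagrangian index policy are near optimal for project selection. They proved no performance guarantee for either.

In this paper we ask when near optimality can be guaranteed. Suppose that every project ends within $L$ pulls, and let $H=1/(1-\delta)$. Our contributions are: 1) we show that the RI policy can lose more than 5% even as $L/H\to0$; 2) for every $\varepsilon>0$ we give an $\eta>0$ and a policy, computable in nearly linear time, that earns at least $1-\varepsilon$ times the optimum whenever $L\le\eta H$ (Proposition 3); and 3) for every $\eta>0$ we give an $\varepsilon>0$ such that no efficient algorithm achieves this accuracy on all instances with $L\le\eta H$, for either the policy or the value, unless NP has randomized quasi-polynomial algorithms (Proposition 5). The last two results are the main ones. Together they say that the best efficiently attainable ratio is below one for every $\eta>0$ and tends to one as $\eta\to0$.

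Robust dynamic programming was developed by Iyengar [10] and Nilim and El Ghaoui [14]. Suilen and Pérez [17] solve $(s,a)$-rectangular polytopic models in time polynomial in the number of states, which here is exponential in the number of arms. Kim and Lim [12] study index policies and performance bounds when nature pays an entropy penalty. Cohen and Treetanthiploet [6] recover an index theorem under a relaxed notion of optimality. Kawase et al. [11] prove inapproximability for ordering compositions of concave functions, a problem related to sequencing robust projects, but their functions may have slopes above one, which discounting excludes. We know of no earlier asymptotically optimal efficient policy, or constant-factor hardness result, for the RMAB problem.

Our policy builds on Lagrangian relaxation for models with known transitions (Whittle [18], Adelman and Mersereau [1]). Asymptotic optimality results in that setting include Brown and Smith [3] and Zhang et al. [19], and Brown and Zhang [4] use multipliers that depend on a random signal. We select multipliers by multiplicative weights (Freund and Schapire [9]) while visiting the arms in random order, as in online optimization (Agrawal and Devanur [2]). Our reduction encodes a verification protocol in a game against nature, in the spirit of Condon et al. [7]. It adapts the fork consistency of Mazières and Shasha [13], and it turns a coverage gap into a gap in covering times as in Feige et al. [8].

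## 2. Model Formulation

There are $N$ arms with disjoint finite state spaces, having $S$ states in total. One arm is pulled in each period and the others stay where they are. Pulling an arm in state $i$ pays $R(i)\ge0$, and its next state is drawn from a law that nature selects from a nonempty compact set $\mathcal U(i)$. Rewards are discounted by $\delta\in(0,1)$. Both players may randomize and use the history, and nature sees which arm is being pulled.

Let $V^\pi(s)$ be the worst-case expected reward of a policy $\pi$ from $s=(s_1,\dots,s_N)$. The optimal value satisfies

$$V(s)=\max_n\Big\{R(s_n)+\delta\min_{p\in\mathcal U(s_n)}\sum_jp(j)V(s_{-n},j)\Big\},\tag{1}$$

and both players have optimal stationary strategies [10, 14].

An instance has *duration* $L\ge1$ if each arm has an absorbing final state with zero reward, which it reaches from every state within $L$ pulls whatever nature does. All functions of a single arm's state below vanish at final states. The recursions that define them are solved by one backward pass. For such a function $f$ write

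$$\mathcal Ef(i)=\min_{p\in\mathcal U(i)}\sum_jp(j)f(j),\qquad f[s]=\sum_nf(s_n).$$

The operator $\mathcal E$ is monotone, positively homogeneous and superadditive.

We close with two facts that are used repeatedly. First, let $u=\max\{f,\rho+\mathcal Eu\}$ for some running reward $\rho$. Pull an arm from state $i$ until it reaches a state $i'$ with $u(i')=f(i')$. Along the way, $u$ plus the accumulated $\rho$ is a submartingale under every strategy of nature, so

$$\mathbb E\Big[\sum\rho+f(i')\Big]\ge u(i).\tag{2}$$

Second, let $u\ge0$ satisfy $u\ge wR-\lambda+\mathcal Eu$ with $w,\lambda\ge0$, and let nature always select a minimizer in $\mathcal Eu$. Under every policy, the reward $R_t$ and state $s^t$ of period $t$ satisfy

$$\mathbb E\big[wR_t+u[s^{t+1}]\big]\le\lambda+\mathbb E\,u[s^t].\tag{3}$$

Multiplying by $\delta^t$ and summing gives

$$wV(s)\le\lambda H+u[s].\tag{4}$$

## 3. Robust Index Policy

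The robust index of a state is the supremum, over stopping times, of the worst-case ratio of expected discounted reward to expected discounted time [5, Proposition 2]. The following example shows that short projects do not make the RI policy near optimal.

Let $H$ be a multiple of 5. There are $H/5$ arms of type A. Such an arm pays nothing on its first pull, after which nature chooses between one payment of 8 and three payments of 4. There are also $2H/5$ arms of type B, each paying 3 once. Thus $L=4$. Put $a=1-e^{-2/5}$ and let $H\to\infty$.

The long branch bounds the initial index of type A by $4(\delta+\delta^2+\delta^3)/(1+\delta+\delta^2+\delta^3)<3$. The RI policy therefore starts with all the B arms. By always choosing the short branch, nature holds it to

$$\big(3a+4a(1-a)+o(1)\big)H<1.88H.$$

Suppose instead that the controller completes the A arms one by one and then pulls the B arms. Placing an A arm before a continuation worth $xH$ adds $\min\{8-2x,\,12-4x\}+O(1/H)$ to the value. Nature thus prefers the short branch as long as $x\le1.99$. Backward induction gives the value $(4a+3a(1-a)+o(1))H$, which lies between $1.98H$ and $1.99H$. Hence the RI policy earns less than 95% of the optimum.

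## 4. Lagrangian Scenario Policy

We divide time into phases and charge a price for each pull. The price of a phase may be random, and both players learn it only when the phase begins. Each such price process gives an upper bound that separates over the arms. We then construct a policy that nearly attains the best of these bounds.

### 4.1 Upper Bounds

We first fix the scale of the rewards. For $\lambda\ge0$ let $g_\lambda=\max\{0,R-\lambda+\mathcal Eg_\lambda\}$. Put $G=g_0$, so that $G=R+\mathcal EG$ and $G-\lambda L\le g_\lambda\le G$.

**Proposition 1.** *Let $H\ge\max\{2,L\}$. Then $V(s)\le\lambda H+g_\lambda[s]$. If $g_\lambda[s]\ge\lambda H$, then $V(s)\ge\lambda H/16$.*

*Proof.* The first statement follows from (4). For the second, take the arms in turn and pull each while $g_\lambda>0$, starting no new arm once $H$ periods have elapsed. By (2), the expected undiscounted reward is at least the expectation of

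$$\lambda\cdot(\text{time used})+\sum_{n\text{ started}}g_\lambda(s_n).$$

This quantity is always at least $\lambda H$, since either $H$ periods are used or all arms are started. All pulls occur by time $2H$, and $\delta^{2H}\ge1/16$. ∎

Let $s^0$ be the initial state and $G^*=\max_nG(s_n^0)$. If $G^*=0$, then $V(s^0)=0$. Otherwise the inequality $g_\lambda[s^0]\ge\lambda H$ holds at $\lambda=G^*/(2H)$ and fails for $\lambda>NG^*/H$. In $O(\log 2N)$ doublings we find a $\lambda$ for which it holds at $\lambda$ and fails at $2\lambda$. After dividing the rewards by $4\lambda H$, we may assume that

$$1/64\le V(s^0)\le1.\tag{5}$$

Fix $\varepsilon\le1/8$ with $1/\varepsilon$ an integer, assume $H\ge1/\varepsilon$, and set

$$K=\varepsilon^{-2},\qquad\zeta=\varepsilon^3,\qquad T=\lceil\varepsilon H\rceil,\qquad w_k=e^{-\varepsilon k}.$$

Let $\mu$, and then $\Lambda$, be the smallest multiples of $\zeta/T$ such that

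$$\mu\ge\frac1{\varepsilon^2w_KH},\qquad\zeta\Lambda T\ge KT\mu+2.\tag{6}$$

Then $\mu\le\Lambda$, and $\Lambda T$ is bounded in terms of $\varepsilon$ alone. Put $\beta=\Lambda L$.

We define finite sets $\mathcal T_K,\dots,\mathcal T_0$ of *scenarios*, each scenario having a cost $c$ and a function $u$. The only scenario in $\mathcal T_K$ has $c=0$ and $u=0$. For $k<K$, a scenario in $\mathcal T_k$ is specified by:

- a price $\lambda\in[0,\Lambda]$ that is a multiple of $\zeta/T$;
- weights $q_j\ge0$, $j\in\mathcal T_{k+1}$, that are multiples of $\zeta/|\mathcal T_{k+1}|$ and satisfy $1-\zeta\le\sum_jq_j\le1$.

Its cost and function are given by

$$c=\lambda T+\sum_jq_jc_j,\qquad f=\sum_jq_ju_j,\qquad u=\max\{f,\;w_kR-\lambda+\mathcal Eu\}.\tag{7}$$

The number of scenarios is bounded in terms of $\varepsilon$ alone. Let $B_k(s)$ be the minimum of $c+u[s]$ over $\mathcal T_k$.

**Proposition 2.**

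*(i) Every scenario in $\mathcal T_k$, $k<K$, satisfies $f\le w_kR+\mathcal Ef$, $\;0\le f\le u\le w_kG$, and $u\ge w_kG-\beta$.*

*(ii) Every $\mathcal T_k$ contains a scenario with $c\le KT\mu$ and $u\le g_\mu$.*

*(iii) $B_0(s)\ge(1-2\varepsilon)V(s)$ for all $s$.*

*Proof.* (i) Suppose that $u_j\le w_{k+1}R+\mathcal Eu_j$ for all $j\in\mathcal T_{k+1}$, as is true for $\mathcal T_K$. Superadditivity gives $f\le w_kR+\mathcal Ef$. Since $f\le u$, both terms of the maximum in (7) are at most $w_kR+\mathcal Eu$. This continues the induction and, by backward recursion over states, gives $u\le w_kG$. The lower bound follows in the same way from $u\ge w_kR-\Lambda+\mathcal Eu$.

(ii) At each level take the price $\mu$ and put weight one on the scenario so obtained at the next level. Backward recursion gives $u\le g_\mu$.

(iii) For a scenario in $\mathcal T_k$ put $\lambda^{(k)}=\lambda$, and $\lambda^{(l)}=\sum_jq_j\lambda_j^{(l)}$ for $k<l<K$. Then $c=T\sum_l\lambda^{(l)}$. We show by downward induction on $k\le l$ that

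$$(1-\zeta)^{l-k}w_kV(s)\le c+H\lambda^{(l)}+u[s].\tag{8}$$

For $k=l$ this follows from (4). For $k<l$, summing the induction hypothesis with weights $q_j$ gives, for all $s'$,

$$(1-\zeta)^{l-k}w_{k+1}V(s')\le c-\lambda T+H\lambda^{(l)}+u[s'].$$

Let the controller play optimally. Let nature play as in (3) for $T$ periods and optimally afterwards. Since $\delta^Tw_k\le w_{k+1}$,

$$w_kV(s)\le\mathbb E\Big[w_k\sum_{t<T}R_t+w_{k+1}V(s^T)\Big].$$

Summing (3) gives $\mathbb E\big[w_k\sum_{t<T}R_t+u[s^T]\big]\le\lambda T+u[s]$. These three inequalities imply (8).

Now take $k=0$ and an $l$ with $\lambda^{(l)}\le c/(KT)$, so that $H\lambda^{(l)}\le\varepsilon c$. Then (8) yields $(1-\varepsilon)V(s)\le(1+\varepsilon)(c+u[s])$. ∎

### 4.2 The Policy

Let $L\le\eta H$, where $\eta$ will be chosen small in terms of $\varepsilon$. By adding finished dummy arms we may assume $N\ge1/\eta$. Put $\alpha=\zeta^{-1}\ln(2\max_k|\mathcal T_k|/\zeta)$.

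The *Lagrangian scenario* (LS) policy runs phases $k=0,\dots,K-1$ and then acts arbitrarily. In phase $k$ it keeps an account $X_e$, initially zero, for each pair $e=(\lambda_e,j)\in\{0,\Lambda\}\times\mathcal T_{k+1}$. The phase consists of $N$ *visits*, each made as follows.

1. Form probabilities $p_e$ proportional to $\exp(-\alpha X_e)$. Round $\sum_ep_e\lambda_e$ up to an allowed price $\lambda$, and round the marginal probabilities of the $j$'s down to allowed weights. This specifies a scenario in $\mathcal T_k$, with $c,f,u$ as in (7).
2. Choose uniformly an arm not yet visited in this phase. Pull it while $u>f$, and let $t\ge0$ be the number of these pulls.
3. Continue to pull it while $g_\mu>0$. Let $i'$ be the state reached.
4. For each $e=(\lambda_e,j)$, add to $X_e$ the amount
$$(1+\zeta)\Big(u_j(i')+\frac{c_j+\lambda_eT}N\Big)-(1-\zeta)\lambda_et.$$

We count an arithmetic operation, an exponential or logarithm, or an evaluation of $\mathcal Ef(i)$ as one operation.

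**Proposition 3.** *For every $\varepsilon$ as above there is an $\eta>0$ such that, on every instance with $L\le\eta H$,*

$$V^{LS}(s^0)\ge(1-204\varepsilon)V(s^0).$$

*The policy requires $O_\varepsilon(S\log2N)$ operations, plus $O(1)$ per pull. In the normalization (5), $\min\{1,B_0(s^0)\}$ is within a factor $1\pm O(\varepsilon)$ of $V(s^0)$.*

*Proof.* The operation count follows from the bound on the number of scenarios. We have $H,N\ge1/\eta$ and $\beta\le\Lambda T\eta/\varepsilon$. We can therefore choose $\eta$ so that, for all $k<K$,

$$4\alpha\Big(5\beta+\frac{K\Lambda T}N\Big)\le\zeta,\qquad|\mathcal T_k|\beta\le\zeta^4,\qquad2K+L\le\frac{\varepsilon H}2,\qquad\delta^{(k+3)\varepsilon H}\ge e^{-4\varepsilon}w_k.\tag{9}$$

Fix a strategy of nature. Define the *yield* $r$ of a visit in phase $k$ as $w_k$ times its expected undiscounted reward, conditional on the history up to and including the choice of the arm. Yields are used only in the analysis.

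Consider a visit that starts in state $i$. Apply (2) to step 2, and the inequality $f\le w_kR+\mathcal Ef$ to step 3. With the same conditioning, this gives

$$r+\mathbb E[f(i')-\lambda t]\ge u(i).\tag{10}$$

Since $g_\mu(i')=0$, we have $G(i')\le\mu L\le\beta$. Hence $f(i')\le\beta$ and $u_j(i')\le\beta$ for all $j$.

The yield may be large, so we separate a part of it that is common to all scenarios. Let $m=(w_kG-2\beta)^+$. Proposition 2(i) gives $0\le u-m\le2\beta$ for every scenario in $\mathcal T_k$, and together with (10) it gives $r\ge m(i)$. Put $\tilde r=\min\{r-m(i),3\beta\}$. Then

$$\tilde r+\mathbb E[f(i')-\lambda t]\ge u(i)-m(i).\tag{11}$$

Indeed, either (11) is the same as (10), or its left side is at least $3\beta-\Lambda L=2\beta$.

*Claim 1: Suppose phase $k$ starts in $s$ and ends in $s'$. With conditional probability at least $1-2\zeta$, both of the following hold.*

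*(a) The total yield of the phase plus $B_{k+1}(s')$ is at least $(1-3\zeta)B_k(s)-3\zeta$.*

*(b) Every initial sequence of visits of the phase with total yield below 1 contains at most $(1+4\zeta)T$ pulls from step 2.*

For a fixed scenario in $\mathcal T_k$, let $A_l$ be $N$ times the average of $(u-m)(s_n)$ over the arms still unvisited after $l$ visits. This is a martingale with $A_0=u[s]-m[s]$. For $l\le(1-\zeta)N$, the variance bound for sampling without replacement gives

$$\mathbb E(A_l-A_0)^2\le\frac N{N-l}\sum_n(u-m)(s_n)^2\le\frac{2\beta A_0}\zeta.$$

By the maximal inequality, the probability that $A_l<A_0-\zeta(A_0+1)$ for some such $l$ is at most $\beta/\zeta^3$. By (9), with probability at least $1-\zeta$ this happens for no scenario.

Let $x_l=c+A_l-\zeta$, evaluated for the scenario used at visit $l+1$. We always have $x_l\ge-\zeta$. On the event just described,

$$\frac1N\sum_{l<N}x_l\ge(1-\zeta)^2\big(B_k(s)-m[s]\big)-2\zeta.\tag{12}$$

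For visit $l+1$ and $e=(\lambda_e,j)$ put

$$y_e=\tilde r+u_j(i')+\frac{c_j+\lambda_eT}N,\qquad z_e=\lambda_et.$$

Step 1 rounds the weights down and raises the price by at most $\zeta/T$. So (11), averaged over the choice of arm, shows that the expectation of $\sum_ep_e(y_e-z_e)$ given the first $l$ visits is at least $x_l/N$.

Both $y_e$ and $z_e$ are nonnegative, and $4\alpha(y_e+z_e)\le\zeta$ by (9). The inequality $\exp(-x)\le1-x+x^2$ for $|x|\le1$ therefore gives

$$\exp\big(-\alpha[(1+\zeta)y_e-(1-\zeta)z_e]\big)\le1-\alpha(y_e-z_e).$$

Let $\tilde r_{\le l}$ be the sum of $\tilde r$ over the first $l$ visits, and $X_e(l)$ the account after them. It follows that

$$\sum_e\exp\Big(-\alpha\Big[X_e(l)+(1+\zeta)\tilde r_{\le l}-\frac1N\sum_{l'<l}x_{l'}\Big]\Big)$$

is a nonnegative supermartingale that starts at $2|\mathcal T_{k+1}|$. With probability at least $1-\zeta$ it never exceeds $2|\mathcal T_{k+1}|/\zeta$. In that case

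$$X_e(l)+(1+\zeta)\tilde r_{\le l}\ge\frac1N\sum_{l'<l}x_{l'}-\zeta\qquad\text{for all }e\text{ and }l.\tag{13}$$

For (a), take $l=N$ and $e=(0,j)$, where $j$ attains $B_{k+1}(s')$. Then $X_e(N)=(1+\zeta)B_{k+1}(s')$, and (12) and (13) give

$$\tilde r_{\le N}+B_{k+1}(s')\ge(1-3\zeta)\big(B_k(s)-m[s]\big)-3\zeta.$$

The total yield is at least $m[s]+\tilde r_{\le N}$, so (a) follows.

For (b), take $e=(\Lambda,j)$ with $j$ from Proposition 2(ii). Then $u_j(i')=0$ after every visit. If the visits in question contain $t^*$ pulls from step 2, then (13) and (6) give

$$(1-\zeta)\Lambda t^*\le(1+\zeta)(\Lambda T+KT\mu+1)+2\zeta\le(1+\zeta)^2\Lambda T.$$

Hence $t^*\le(1+4\zeta)T$, which proves Claim 1.

Call a visit *early* if the total yield of all visits from time zero up to and including it is below 1.

*Claim 2: With probability at least $1-\varepsilon$, the early visits contain at most $\varepsilon H$ pulls from step 3.*

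By (2) applied to $g_\mu$, the yield of a visit is at least $w_K\mu$ times its conditional expected number of pulls in step 3. Whether a visit is early is determined once its arm is chosen. The expected number of pulls in question is therefore at most $1/(w_K\mu)\le\varepsilon^2H$. Markov's inequality proves the claim.

With probability at least $1-3\varepsilon$, the conclusion of Claim 2 and those of Claim 1 for all phases hold together. On this event, iterating (a) and using $B_K=0$ shows that the total yield is at least $(1-3\varepsilon)B_0(s^0)-3\varepsilon$.

Consider the early visits together with the first visit that is not early, if there is one. Their yields sum to at least the smaller of 1 and the total yield. Each of them is preceded only by early visits. So, on the same event, if it lies in phase $k$ its starting time $\sigma$ satisfies

$$\sigma+L\le(k+1)(1+4\zeta)T+\varepsilon H+L\le(k+3)\varepsilon H.$$

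The expected discounted reward is at least $\mathbb E\sum_{\text{visits}}\delta^{\sigma+L}r/w_k$, and every term is nonnegative. Using (9), we conclude that

$$V^{LS}(s^0)\ge e^{-4\varepsilon}(1-3\varepsilon)\min\big\{1,\;(1-3\varepsilon)B_0(s^0)-3\varepsilon\big\}.\tag{14}$$

By Proposition 2(iii) and (5), this gives $V^{LS}(s^0)\ge(1-12\varepsilon)V(s^0)-3\varepsilon\ge(1-204\varepsilon)V(s^0)$. The statement about $B_0$ follows from (14), (5) and Proposition 2(iii), because $V^{LS}\le V$. ∎

The guarantee extends to projects of random length. Suppose that, whatever nature does, the expected number of pulls an arm needs beyond its first $L$ is at most $\nu_L$. Cut every arm off after $L$ pulls, using $L$ copies of each state. This lowers the value by at most $R_{\max}\nu_LH$. To see this, let nature play the first $L$ pulls of each arm optimally for the truncated instance. Other pulls only delay these, and the later pulls of an arm first pulled at time $t$ earn at most $\delta^tR_{\max}\nu_L$ in expectation.

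In the sequential project selection problem of [5], suppose that rewards are nonnegative and bounded, the number of stages is bounded, and the probability of no progress is bounded away from one over the ambiguity sets. Then $\nu_L$ decays geometrically. With $L=\lfloor\eta H\rfloor$, the truncation loss vanishes as $\delta\to1$, uniformly in $N$.

## 5. Hardness of Approximation

We now show that the dependence of $\eta$ on $\varepsilon$ cannot be removed. The notation of Section 4 is not used in this section.

We reduce from bounded three-dimensional matching. An input has $3k$ elements and a family of triples, with each element in at most three triples. There is a rational $\gamma>0$ for which it is NP-hard to distinguish the following cases (Petrank [16, Theorem 4.4]; see [15, Theorem 2.2] for this form):

- YES: some $k$ triples partition the elements.
- NO: every family of disjoint triples has at most $(1-3\gamma)k$ members.

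In the NO case, any family of at most $k$ triples covers at most $3k(1-\gamma)$ elements. This is because each triple outside a maximal disjoint subfamily adds at most two.

In our instance the controller spends time to fund triples and earns bonuses for covering elements early. Arms cannot observe each other, so it is nature that reports to an arm what has been funded. Nature could withhold bonuses by giving inconsistent reports. We arrange that widespread inconsistency survives repeated random thinning of the arms and finally costs nature more than it saves.

### 5.1 Logs

A *log* is a finite sequence of entries, each coded by the same number of bits. Two sequences are *comparable* if one is a prefix of the other, equality included. A *chain* is a set of arms with pairwise comparable logs. The *defect* of a set of arms is its size minus the size of its largest chain.

Let $q$ be a prime and $r\in\mathbb F_q$. For a log $\ell$ with $b$-bit entries, its *digest* $\ell^r$ is obtained by replacing each entry $(e_1,\dots,e_b)$ with $\sum_ie_ir^{i-1}\in\mathbb F_q$.

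A *stage* has a prime $q$ and a capacity. An arm enters it with a log $\ell$ and a side $\sigma\in\{0,1\}$, and passes through it in two pulls with zero reward.

1. A uniform *key* $r\in\mathbb F_q$ is drawn.
2. Nature supplies a log shorter than the capacity. Its entries have the form $(\sigma',r',z)$, where $\sigma'$ is a side, $r'$ is a key, and $z$ is a sequence over $\mathbb F_q$ no longer than the capacity of the preceding stage. Whenever $\sigma'=\sigma$, the sequence $z$ must be comparable with $\ell^{r'}$. The arm appends $(\sigma,r,\ell^r)$ to the supplied log, keeps the result and forgets $\ell$.

Nature can always supply the empty log. Here and below, a choice by nature is modeled by the ambiguity set of all laws on the permitted successor states. A random draw is modeled by a singleton set.

**Proposition 4.** *Suppose two arms enter a stage on the same side with incomparable logs of $b$-bit entries, both determined before either key is drawn. With probability at least $1-2b/q$ they leave with incomparable logs, whatever nature does.*

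*Proof.* The logs have different entries at some common position. A nonzero polynomial of degree below $b$ has fewer than $b$ roots. So with probability at least $1-2b/q$, the two digests are incomparable under each of the two keys. In that case the entry appended by either arm differs from the entry appended by the other, and cannot occur in the log supplied to the other. ∎

### 5.2 The Instance

Fix $\eta>0$, which we may take to be rational, and put $\xi=\gamma^2/8$. An integer $b_0\ge128$ and positive rationals $\theta\le1/40$ and $\tau\le1$, none depending on $k$, will be chosen later. Asymptotic notation refers to $k\to\infty$.

Take a complete binary tree of height $h$, where $3k\le2^h<6k$, and assign the elements to distinct leaves. Set

$$M=h^6,\qquad C=10M,\qquad t_1=3kMh^2,\qquad H=t_1/\tau,\qquad T=\lfloor\eta H/2\rfloor.$$

Fix a prime $q^*\in[4^h,2\cdot4^h]$.

Each element has $M$ arms called *readers*, and each triple has $3M$ arms called *writers*. There are at most $3k$ triples, so $3kM\le N\le12kM$. Each arm goes through the following steps, and all rewards not mentioned are zero.

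1. **Funding.** A writer needs $h^2$ initial pulls. It then draws a uniform element of its triple and moves to that leaf. A reader starts at the leaf of its element.
2. **Leaf.** The arm draws a uniform key in $\mathbb F_{q^*}$. Nature supplies any log of fewer than $C$ pairs (key, tag), where a tag is either "reader" or a triple containing this element. The arm appends its own key and tag. We regard this as a stage of capacity $C$.
3. **Fee.** A reader pays $H/(3kM)$ in one pull. The payment is multiplied by $1+\tau$ if its log has at least $(1-\xi)M$ entries tagged with one triple. We call this the *bonus*.
4. **Ascent.** The following is repeated $h$ times. The arm finishes with probability $1/2$. Otherwise it moves to the parent node and passes through a stage there, with capacity $C$ and prime $q^*$. Its side is the child it came from.
5. **Selection.** At the root the arm becomes a *finalist* with probability $\theta2^h/N$, and otherwise finishes.
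6. **Compression.** A finalist passes through a sequence of stages of capacity 2, always on side 0. The first uses $q^*$. As long as the current entries have $b>b_0$ bits, there is a further stage with a prime in $[b^2,2b^2]$.
7. **Prize.** Nature names a nonempty prefix of the resulting log. A prize $X\in[0,1]$ is then drawn as described below. The arm pays $X$ on each of its next $T$ pulls and finishes.

Each further stage in step 6 reduces the entry length from $b$ to at most $6\log_2b+9\le b/2$. Consequently the error probabilities in Proposition 4 sum to at most $4/b_0+o(1)$ over step 6. The last prime exceeds $b_0$. The possible prefixes in step 7 can be given distinct labels $a\in\{1,\dots,D\}$, where $D=2^{2b_0+1}$.

Let $\omega=1$ if the named prefix is the whole log, and $\omega=1/2$ otherwise. Let $v_a$ take the values $1,-2,1$ at $3a-2,3a-1,3a$ and vanish elsewhere. The prize takes values in the multiples of $1/(3D)$, with

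$$\Pr\Big(X\ge\frac j{3D}\Big)=1-\frac j{3D+1}+\frac{\omega\,v_a(j)}{9D+3},\qquad j=0,\dots,3D+1.$$

The right side is nonincreasing from 1 to 0, so this defines a law. The vectors $v_a$ are orthogonal to each other and to all affine functions of $j$. Summing tail probabilities, and products of tail probabilities, shows that independent prizes satisfy

$$\mathbb EX=\tfrac12,\qquad\mathbb E\min\{X,X'\}=m_0+g\,\omega\omega'\mathbf 1\{a=a'\}.\tag{15}$$

Here $m_0$ depends only on $D$, and $g=2/(D(9D+3)^2)$.

A state records the position in this program, an element, a key and one log of $O(C^2h)$ bits, and eventually the label, weight and prize. The instance can therefore be written down in time $2^{(\log k)^{O(1)}}$. Its duration is $T+O(h^2)$, which is at most $\eta H$ for large $k$.

### 5.3 The Gap

We say that an algorithm *implements* a policy in quasi-polynomial time if, on an instance of size $n$, it produces the first $t$ decisions in time $2^{(\log(n+t))^{O(1)}}$. It may be randomized and keep memory.

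**Proposition 5.** *Assume that NP is not contained in bounded-error randomized quasi-polynomial time. For every $\eta>0$ there is an $\varepsilon>0$ such that no randomized quasi-polynomial algorithm does either of the following on all instances with $L\le\eta H$:*

*(i) approximate $V(s^0)$ within a factor $1\pm\varepsilon$;*

*(ii) implement a policy $\pi$ with $V^\pi(s^0)\ge(1-\varepsilon)V(s^0)$.*

*This holds even when every ambiguity set is a single law or a face of the probability simplex.*

*Proof.* We use the instance above and measure discounted rewards in units of $H$. The fees then total at most 2 and the prizes at most 1.

Each arm, if pulled to the end, is a finalist independently with probability $\theta/N$. Let $Z$ be the number of finalists and $\kappa=1-\delta^T$. Let $Y$ be the reward that would result from collecting their prizes in decreasing order starting at time zero. No schedule collects more than $Y$ from these prizes. We have

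$$Y=\kappa\sum_{i\le Z}X_i-\kappa^2\min\{X_1,X_2\}\mathbf 1\{Z=2\}-W,\qquad0\le W\le Z\,\mathbf 1\{Z\ge3\}.\tag{16}$$

Here $\mathbb E\sum_iX_i=\theta/2$ and $\mathbb EW\le\mathbb EZ(Z-1)(Z-2)\le\theta^3$. Also $\kappa\to\kappa_0=1-e^{-\eta/2}$ and $\Pr(Z=2)\to\theta^2e^{-\theta}/2$. Define the constants

$$A=\frac{\kappa_0\theta}2-\frac{\kappa_0^2\theta^2e^{-\theta}}2\Big(m_0+\frac g2\Big),\qquad\Gamma=\kappa_0^2g\theta^2.$$

The *honest* strategy of nature keeps one master log for each node and each compression stage. It supplies the current master log and records the entry that the arm appends. In step 7 it names the prefix of length one. As long as no capacity is exceeded, all logs leaving a stage are prefixes of its master log, so their digests are comparable and these choices are permitted. Once a capacity is exceeded, it supplies empty logs. This strategy is efficiently computable from the instance.

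*Claim 1: In the NO case, every policy earns against the honest strategy at most*

$$1+A+\frac\tau2-\frac{\tau\gamma^2}4+\tau^2+o(1).$$

Pulls of finished arms only delay rewards and are ignored by the honest strategy. We may therefore assume that the policy completes all arms.

The number of arms reaching any node is a sum of independent indicators with mean at most $4M$. By the Chernoff bound, with probability $1-o(1)$ it is at most $C$ at every node. If in addition $Z=2$, the two finalists receive the same label, with weights 1 and $1/2$. Both prize laws are then determined by the time the first prize is drawn. The event just described depends only on the draws of elements and the survival coins, which are independent of the randomness used to draw prizes. So (15) and (16) give $\mathbb EY\le A+o(1)$.

Call a triple *funded* once $3(1-2\xi)M$ of its writers have completed their initial pulls. The elements drawn by the writers of a triple, in the order drawn, are independent and uniform. Hence with probability $1-o(1)$, no triple sends $(1-\xi)M$ writers to one leaf before it is funded. On this event and the event that no leaf overflows, a reader of $e$ earns the bonus only after the first time $u_et_1$ at which $e$ lies in a funded triple. Its discounted fee, multiplied by $3kM$, is then at most

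$$\max\{1,(1+\tau)\exp(-\tau u_e)\}\le1+\tau(1-u_e)^++\tau^2.$$

Let $F(u)$ be the fraction of elements with $u_e\le u$. At most $uk/(1-2\xi)$ triples are funded by time $ut_1$. Thus $F(u)\le\min\{u/(1-2\xi),1-\gamma\}$ for $u\le1-2\xi$. The average of $(1-u_e)^+$ is therefore

$$\int_0^1F(u)\,du\le2\xi+\frac{1-\gamma^2}2=\frac12-\frac{\gamma^2}4.$$

Adding fees and prizes proves the claim.

*Claim 2: In the YES case, some policy earns against every strategy of nature at least*

$$1+A+\frac\tau2-\tau^2-2\tau\theta-\theta^3-\frac\Gamma{b_0}-\frac{256\tau^2}{\xi^2\Gamma}-o(1).$$

The policy takes the $k$ triples of a partition in turn. For each, it pulls the writers through step 2, and then the readers of its three elements through step 3. Next it pulls all other writers through step 2. From then on it advances all surviving arms in lockstep. Thus all logs of one stage are fixed before any later coin or key is drawn, and all prefixes are named before any prize is drawn. Finally it collects the prizes in decreasing order.

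Apart from the initial pulls of writers and the prize payments, this takes $O(Nh)=o(t_1)$ pulls. Let $\Delta_v$ be the defect of the arms leaving the stage at node $v$, and put

$$d=\frac1N\sum_{v\text{ leaf}}\Delta_v\in[0,1].$$

We bound the fees and the prizes in terms of $d$. All estimates are uniform over nature's strategies.

*Fees.* With probability $1-o(1)$, the following hold at the leaf of every element $e$.

- At least $(1-\xi/2)M$ writers from the partition triple containing $e$ arrive there.
- These writers have distinct keys.
- No reader of $e$ draws a key that occurs in their logs.

The first statement follows from the Chernoff bound. The other two fail with total probability $O(NC^2/q^*)$, since the readers draw their keys after those logs are fixed.

Suppose $\Delta_e\le\xi M/2$. A largest chain at $e$ then contains at least $(1-\xi)M$ of these writers, and their logs have distinct lengths. The log of a reader in this chain cannot be a prefix of any of theirs, so it extends them all and earns the bonus. At most $\Delta_e$ readers of $e$ miss it. If instead $\Delta_e>\xi M/2$, at most $M\le2\Delta_e/\xi$ miss it. Since $N\le12kM$, the overall fraction of readers without a bonus is at most $8d/\xi$.

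The readers of the $i$-th triple are paid by time $(i/k+o(1))t_1$, and $\delta^t\ge1-\tau t/t_1$. The expected fees are therefore at least

$$1+\frac\tau2-\tau^2-\frac{8\tau}\xi\,\mathbb Ed-o(1).\tag{17}$$

*Defect at the root.* With probability $1-o(1)$, each node receives at most $C$ arms. Entries in the tree have $O(Ch)$ bits, so by Proposition 4 and a union bound, also with probability $1-o(1)$, every chain at a node restricts to a chain at each of its children.

Condition on the logs at a node $v$ with at most $C$ arms. For each of these arms, consider the chain of all arms whose logs are prefixes of its log. Every chain at $v$ lies in one of these at most $C$ chains, and each of them omits at least $\Delta_v$ arms. By Hoeffding's inequality, at least $\Delta_v/2-M^{2/3}$ of the omitted arms survive the next coin, except with probability $\exp(-2M^{4/3}/C)=\exp(-h^2/5)$. A union bound shows that, with probability $1-o(1)$, every internal node $v'$ satisfies

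$$\Delta_{v'}\ge\sum_{v\text{ child of }v'}\big(\Delta_v/2-M^{2/3}\big).$$

Summing level by level, and using $N\ge2^hM/2$, we obtain

$$\frac{2^h\Delta_{\rm root}}N\ge d-\frac{h2^{h+1}M^{2/3}}N\ge d-\frac4h.\tag{18}$$

*Prizes.* A set of defect $\Delta$ contains at least $\Delta^2/2$ incomparable pairs. To see this, order its logs by length and let $c^*$ be the size of its largest chain. The earlier logs comparable with the $i$-th form a chain with it, so at least $i-c^*$ earlier logs are incomparable with it. Summing over $i$ gives the bound.

Given at most $C$ arms at the root, each pair is the exact set of finalists with probability at least $\frac12(\theta2^h/N)^2$, because $C\theta2^h/N\le20\theta\le1/2$. By (18), the probability that $Z=2$ and the finalists have incomparable logs at the root is at least $\theta^2\,\mathbb Ed^2/4-o(1)$.

Incomparability survives step 6 except with probability $4/b_0+o(1)$. Two finalists end with equal logs with probability at most $1/b_0$, since their last keys must then agree. The quantity $\omega\omega'\mathbf 1\{a=a'\}$ is at most 1 for equal logs and at most $1/2$ for distinct logs. It is at most $1/4$ for incomparable logs, whose common prefixes are proper in both. As $\Pr(Z=2)\le\theta^2/2$, we obtain

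$$\mathbb E\big[\omega\omega'\mathbf 1\{a=a'\};\,Z=2\big]\le\frac{\Pr(Z=2)}2-\frac{\theta^2\,\mathbb Ed^2}{16}+\frac{\theta^2}{b_0}+o(1).$$

By (15) and (16),

$$\mathbb EY\ge A+\frac\Gamma{16}\,\mathbb Ed^2-\frac\Gamma{b_0}-\theta^3-o(1).\tag{19}$$

Collection of the prizes starts by time $(3+o(1))t_1$. Since $\mathbb EY\le\theta/2$, this delay costs at most $2\tau\theta$ for large $k$. Claim 2 follows by adding (17) and (19) and using

$$\frac{8\tau d}\xi-\frac{\Gamma d^2}{16}\le\frac{256\tau^2}{\xi^2\Gamma}.$$

We now choose the constants. Put $c=2^{-13}\gamma^2\xi^2$ and $b_0=\lceil64/(c\gamma^2)\rceil$, which fixes $g$. For each $\theta$ take a rational $\tau\in[c\Gamma/2,c\Gamma]$. Then $\Gamma/b_0$ and $256\tau^2/(\xi^2\Gamma)$ are each at most $\tau\gamma^2/32$. Since $\tau$ is of order $\theta^2$, we can take $\theta$ so small that

$$2\tau+2\theta+\theta^3/\tau\le\gamma^2/16.$$

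The bound in Claim 2 now exceeds the bound in Claim 1 by at least $\tau\gamma^2/8-o(1)$. Apart from their $o(1)$ terms, both bounds are independent of the input.

Let $\varepsilon=\tau\gamma^2/100$. Values are at most 3, so an algorithm as in (i) distinguishes YES from NO for large $k$.

Given an algorithm as in (ii), simulate it against the honest strategy. In the NO case its expected reward obeys Claim 1. In the YES case it is at least the bound of Claim 2 minus $3\varepsilon$. Rewards after time $t$ contribute at most $3\delta^t$. A constant number of runs of $O(H)$ periods therefore distinguishes the two cases with bounded error.

In either case an NP-hard problem is solved in randomized time $2^{(\log k)^{O(1)}}$, contrary to the assumption. ∎

A single law is a relative entropy ball of radius zero. A face with $j$ vertices is the ball of radius $\log j$ around its uniform law. Proposition 5 thus also applies to the entropy model, provided that the radius may depend on the state.

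## 6. Conclusion

The retirement theorem of Caro and Das Gupta tells the controller which arms to abandon. We have shown that the remaining choice can be made almost optimally, using only single-arm stopping problems, when projects are short relative to the horizon. The robust index does not achieve this. Once projects may occupy any fixed fraction of the horizon, a constant loss is unavoidable for all efficient policies under the stated complexity assumption.

Several questions remain. The number of scenarios in Section 4 is a tower of exponentials in $1/\varepsilon$, and $\eta$ is correspondingly small, so Proposition 3 is an asymptotic guarantee and not yet a practical method. The gap in Proposition 5 is very small, and we do not determine the best attainable ratio for a given $\eta$. Our reduction has quasi-polynomial size, and we do not know whether a constant gap is NP-hard under polynomial reductions. Finally, the positive result assumes nonnegative rewards, and it would be useful to extend it to projects with costs.

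## References

[1] D. Adelman and A.J. Mersereau. Relaxations of weakly coupled stochastic dynamic programs. *Operations Research*, 56(3):712–727, 2008.

[2] S. Agrawal and N.R. Devanur. Fast algorithms for online stochastic convex programming. In *Proceedings of SODA*, 2015.

[3] D.B. Brown and J.E. Smith. Index policies and performance bounds for dynamic selection problems. *Management Science*, 66(7):3029–3050, 2020.

[4] D.B. Brown and J. Zhang. Dynamic programs with shared resources and signals: dynamic fluid policies and asymptotic optimality. *Operations Research*, 70(5):3015–3033, 2022.

[5] F. Caro and A. Das Gupta. Robust control of the multi-armed bandit problem. *Annals of Operations Research*, 317(2), 2022. DOI 10.1007/s10479-015-1965-7.

[6] S.N. Cohen and T. Treetanthiploet. Gittins' theorem under uncertainty. *Electronic Journal of Probability*, 27(17):1–48, 2022.

[7] A. Condon, J. Feigenbaum, C. Lund, and P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM Journal on Computing*, 26(2):369–400, 1997.

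[8] U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40(4):219–234, 2004.

[9] Y. Freund and R.E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

[10] G.N. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 30(2):257–280, 2005.

[11] Y. Kawase, K. Makino, and K. Seimi. Optimal composition ordering problems for piecewise linear functions. arXiv:1601.05480, 2016.

[12] M.J. Kim and A.E.B. Lim. Robust multiarmed bandit problems. *Management Science*, 62(1):264–285, 2016.

[13] D. Mazières and D. Shasha. Building secure file systems out of Byzantine storage. In *Proceedings of PODC*, 2002.

[14] A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 53(5):780–798, 2005.

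[15] R. Ostrovsky and W. Rosenbaum. It's not easy being three: the approximability of three-dimensional stable matching problems. arXiv:1412.1130, 2014.

[16] E. Petrank. The hardness of approximation: gap location. *Computational Complexity*, 4:133–157, 1994.

[17] M. Suilen and G.A. Pérez. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698, 2026.

[18] P. Whittle. Restless bandits: activity allocation in a changing world. *Journal of Applied Probability*, 25:287–298, 1988.

[19] X. Zhang, Y. Hong, and W. Wang. Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs. arXiv:2502.06072, 2025.
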